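# Three-dimensional Flexible Formation of Fixed-Wing UAVs: Exponential Convergence and a Sharp Curvature Threshold for Shallow Climbs

Claude

*Autonomous unpublished manuscript*

*Abstract—* This paper studies a fixed-wing unmanned aerial vehicle (UAV) that must hold a prescribed range and prescribed bearing angles to a maneuvering leader while remaining behind it. Ranjan, Sinha, and Cao obtained uniform ultimate boundedness for this problem by assuming bounds on certain closed-loop derivatives. We use conditions that can be checked before flight instead. They are explicit inequalities on the leader's curvature, its climb angle, and the initial geometry, together with a requirement that the demanded accelerations fit within the follower's trim envelope. For the strict-feedback design model with bounded residuals, we give a smooth feedback that does not measure the leader's velocity vector. It keeps the follower behind the leader and within its bearing bounds at all times, with arbitrarily small errors after capture. If the leader and the residuals are sufficiently smooth and the approximate trim map is monotone, the errors tend to zero at any prescribed exponential rate with bounded inputs. For climb bounds up to 10° and elevation set-points within that bound, the curvature condition is sharp. Subject to the envelope requirement, the formation can be held when curvature times range is below one. Above one, some leader defeats every controller. For pure pursuit above the threshold, we determine the optimal worst-case bearing angle under envelope and climb conditions.

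## I. Introduction

A follower in a flexible formation is not assigned a fixed point in the leader's frame. It regulates its range and the direction of its own velocity relative to the line of sight (LOS), and its position around the leader adjusts to the maneuver. Consolini et al. [2] developed this idea for planar unicycles and showed that the formation geometry limits the leader's admissible curvature. Related spatial constructions include the virtual trailer of [3] and the tractrices of [4]. These works describe the formation kinematically.

Ranjan, Sinha, and Cao [1] formulated the three-dimensional problem for a fixed-wing aircraft and treated it by integrated guidance and control (IGC). Their Theorems 1 and 2 assert uniform ultimate boundedness of the range and bearing errors, using the aircraft model and the leader's velocity. Both assume that the virtual controls have bounded derivatives. These are closed-loop signals, and the first of them jumps whenever the range error changes sign. The argument that the follower stays behind the leader is made at steady state, and no bound on the leader's turning is stated.

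Recent work treats neighboring problems. In [5], barrier functions enforce visibility in a three-dimensional kinematic formation with communicated leader commands. In [6], funnel control gives prescribed distance errors for fully actuated agents of higher order. In [7], planar underactuated vessels dock exponentially using the leader's measured motion. Nested model-free feedback is standard in prescribed performance control [8], and funnels that shrink to zero appear in [9]. Such tracking results do not decide whether the present formation is feasible. Fixing range and bearings leaves the LOS direction as an internal state, which can force the follower to stop or to point vertically. Moreover, an aircraft can produce only a limited set of accelerations.

This work addresses both difficulties. Our contributions are as follows.

- We construct a robustly invariant set for the spatial LOS dynamics under explicit curvature and climb conditions (Theorem 1). Its cone estimate is the spatial counterpart of the planar analysis in [2]. A second barrier excludes the vertical singularities.
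- Under an envelope condition, and for initial states compatible with that set, we prove all-time constraint satisfaction and prescribed accuracy with no hypothesis on closed-loop derivatives. Under additional smoothness and monotonicity, convergence is exponential and the inputs are bounded (Theorem 2). The feedback follows the nested structure of [8], with gains ordered as in [10].
- For shallow climbs, we show that $\kappa r_d=1$ is the exact threshold, where $\kappa$ bounds the leader's curvature and $r_d$ is the desired range (Theorem 3). Sufficiency uses the envelope condition. Necessity holds for every follower.
- For pure pursuit with $\kappa r_d>1$, we show that the optimal worst-case bearing angle is $\arccos(1/(\kappa r_d))$, under envelope and climb conditions (Theorem 4).

## II. Problem Formulation

### A. Leader-Follower Relative Kinematics

Let $u(\gamma,\chi)=(\cos\gamma\cos\chi,\cos\gamma\sin\chi,-\sin\gamma)$, and let $z=(0,0,-1)$ be the upward unit vector. Vehicle $i\in\{l,f\}$ has position $p_i$ and velocity $v_i=V_iu_i$, where $u_i=u(\gamma_i,\chi_i)$. Write $p=p_l-p_f=r\ell$, with $\ell=u(\gamma_L,\chi_L)$, and put $P=I-\ell\ell^\top$. Then
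$$\dot p=v_l-v_f,\qquad \dot r=\ell\cdot(v_l-v_f),\qquad r\dot\ell=P(v_l-v_f).\tag{1}$$
Azimuths are continued continuously along motions. As in [1], $\cos\sigma_i=\ell\cdot u_i$, and the follower is *behind* the leader when $\sigma_l<\pi/2$.

*Definition* 1 A leader is *admissible* if $v_l$ is Lipschitz and, almost everywhere,
$$0<V_-\le V_l\le V_+,\qquad |\dot V_l|\le A,\qquad |\dot u_l|\le\kappa V_l,\qquad |\gamma_l|\le\bar\gamma<\pi/2.\tag{2}$$

### B. Nonlinear Dynamics of the Follower

Let $y=(V_f,\gamma_f,\chi_f)$, and let $x=(\alpha,\beta,\mu)$ collect the angle of attack, sideslip, and bank angle. Let $\Omega$ be the propeller speed, $q=(x,\Omega)$, and $\omega$ the vector of body rates. The inputs are the three surface deflections $\delta$ and the throttle $\delta_t$. We use the design model
$$\begin{aligned}
\dot y&=F(y,q)+d_0,&\dot x&=f_1(y,q)+G_1(x)\omega+d_1,\\
\dot\omega&=f_2(y,q,\omega)+G_2(y,q)\delta+d_2,\qquad&\dot\Omega&=f_3(y,q)+g_3\delta_t+d_3.
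\end{aligned}\tag{3}$$
The functions are independent of $\chi_f$ and smooth for $V_f>0$, $|\gamma_f|<\pi/2$, and $q\in\mathcal Q$. Here $\mathcal Q$ is an open box, which may encode a stall limit. We assume $|f_2|\le C(1+|\omega|^2)$ locally uniformly in $(y,q)$. The residuals $d_i(t)$ are measurable and obey fixed bounds.

The kinematic matrix $G_1$ is known and invertible. The functions $F,f_1,f_2,f_3,G_2$ and the constant $g_3>0$ are unknown. We require a known constant matrix $N$ for which $G_2N$ has positive definite symmetric part.

*Remark* 1 Model (3) is the strict-feedback description of [1, (28), (43)], with the speed and direction channels kept coupled. The range equation is an identity and carries no residual. Forces produced directly by body rates and surface deflections are covered only as bounded residuals.

### C. Control Objectives

The fixed elevation-azimuth maneuver (FEAM) of [1] prescribes $r_d$ and two bearing set-points, which we denote by $a_d,b_d$. The errors are
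$$e_r=r-r_d,\qquad e_\gamma=\gamma_f-\gamma_L-a_d,\qquad e_\chi=\chi_f-\chi_L-b_d.$$
They should tend to zero while $\sigma_l<\pi/2$, $|e_\gamma|<\bar e_\gamma$, and $|e_\chi|<\bar e_\chi$. As in [1, (68)], we use only bearing pairs with
$$|a|,|b|<\pi/2,\qquad \cos a>\tan^2(b/2).\tag{4}$$

*Definition* 2 A *capture schedule* is a smooth triple $(\varrho(t),a(t),b(t))$ equal to $(r_d,a_d,b_d)$ for $t\ge T$. It satisfies $\varrho>0$, (4), $|a-a_d|<\bar e_\gamma$, and $|b-b_d|<\bar e_\chi$. It is *matched* if $(\varrho,\dot\varrho,a,b)$ equals $(r,\dot r,\gamma_f-\gamma_L,\chi_f-\chi_L)$ at $t=0$.

Fix a rate $\lambda>0$ and a gain $K_0>\lambda$. The desired accuracy is described by
$$\varepsilon(t)=\varepsilon_\infty+(\varepsilon_0-\varepsilon_\infty)e^{-\lambda t},\qquad 0\le\varepsilon_\infty\le\varepsilon_0,\quad 0<\varepsilon_0\le1.\tag{5}$$
Thus $|\dot\varepsilon|\le\lambda\varepsilon$ and $|\ddot\varepsilon|\le\lambda^2\varepsilon$. A prime denotes $\varepsilon\,d/dt$, the derivative in the time $\tau=\int_0^t dt/\varepsilon$.

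Two further gains $K_1,K_2\ge1$ appear below. Constants $c,C>0$ and those in $O(\cdot)$ are independent of time, $K_1,K_2,\varepsilon_0,\varepsilon_\infty$, and the particular leader and residuals. Constants $C_1$ and those in $O_1(\cdot)$ may also depend on $K_1$. Constants in $O_*(\cdot)$ may depend on anything except time and $\varepsilon_\infty$.

LEMMA 1 *Let $A_0,A_1,A_2$ be locally absolutely continuous, with initial values $O_*(1)$, and suppose that*
$$\begin{aligned}
A_0'&=-M_0A_0+O(|A_1|+|A_2|)+O_*(\varepsilon),\\
A_1'&=-K_1M_1A_1+O(|A_0|+|A_1|)+O_1(|A_2|)+O_*(\varepsilon),\\
A_2'&=-K_2M_2A_2+O_1(|A_0|+|A_1|+|A_2|)+O_*(\varepsilon),
\end{aligned}$$
*where $M_i(t)+M_i(t)^\top\ge2cI$. If $K_1$ is large, $K_2$ is large depending on $K_1$, and $\lambda\varepsilon_0\le c/4$, then $A_i=O_*(\varepsilon)$.*

*Proof:* Put $W^2=\sum|A_i|^2$. Young's inequality gives
$$WW'\le-\tfrac c2|A_0|^2-(cK_1-C)|A_1|^2-(cK_2-C_1)|A_2|^2+O_*(\varepsilon)W.$$
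For the stated gains, $W'\le-cW/2+O_*(\varepsilon)$. Since $\varepsilon'/\varepsilon=\dot\varepsilon\ge-c/4$, we have $(W/\varepsilon)'\le-(c/4)(W/\varepsilon)+O_*(1)$, so $W/\varepsilon$ is bounded. ∎

## III. Main Results

We first design a velocity command and confine the resulting LOS motion. We then realize the command through the throttle and the surfaces, and finally show that the curvature condition is sharp.

### A. Design of the Guidance Law

A *guidance law* is a command $y_d=(V_d,\gamma_d,\chi_d)=Y(t,r,\ell,v_l)$, independent of $t$ for $t\ge T$, whose velocity $v_d=V_du_d$, with $u_d=u(\gamma_d,\chi_d)$, satisfies
$$\ell\cdot v_d=\ell\cdot v_l-\dot\varrho+K_0(r-\varrho).\tag{6}$$
With $w=v_f-v_d$, equation (1) gives
$$\tfrac{d}{dt}(r-\varrho)=-K_0(r-\varrho)-\ell\cdot w.\tag{7}$$

*Definition* 3 A compact set $\mathcal K$ of pairs $(\ell,v_l)$ is a *trap* if it has two properties.

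1. Near the states with $r=\varrho(t)$ and $(\ell,v_l)\in\mathcal K$, the law $Y$ is smooth, $V_d>0$, and $|\gamma_d|<\pi/2$.
2. There is $\eta>0$ such that, for every admissible leader, a motion starting in $\mathcal K$ with $r(0)=\varrho(0)$ remains in $\mathcal K$ as long as $|w|\le\eta$.

We call a state *ideal* if $r=\varrho(t)$, $(\ell,v_l)\in\mathcal K$, and $y=y_d$.

LEMMA 2 *Let $\mathcal K$ consist of the pairs that obey the speed and climb bounds in (2) and finitely many smooth inequalities $\phi_i(\ell,v_l)\le0$. Suppose property 1 holds. If $\dot\phi_i<0$ at every ideal state with $\phi_i=0$, for all accelerations allowed by (2), then $\mathcal K$ is a trap.*

*Proof:* By (7), $|w|\le\eta$ implies $|r-\varrho|\le\eta/K_0$. Put $\phi=\max_i\phi_i$. By compactness and continuity, there are $\eta,\eta_1>0$ such that $\dot\phi_i<0$ whenever $|w|\le\eta$, $|r-\varrho|\le\eta/K_0$, and $0\le\phi_i=\phi\le\eta_1$. Hence $\phi$ cannot become positive. ∎

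For FEAM we use
$$\gamma_d=\gamma_L+a(t),\qquad \chi_d=\chi_L+b(t),\qquad V_d=\frac{\ell\cdot v_l-\dot\varrho+K_0(r-\varrho)}{\ell\cdot u_d}.\tag{8}$$
Since $\ell\cdot v_l=\dot r+\ell\cdot v_f$, the only relative measurements needed are range, range rate, and LOS direction. A matched schedule gives $y(0)=y_d(0)$. Define
$$k=\kappa\max_t\varrho,\qquad \varsigma=\frac{\max_t|\dot\varrho|}{V_-},\qquad \cos\frac{\bar\sigma}{2}=\min_t\cos\frac a2\cos\frac b2.$$
Condition (4) gives $\bar\sigma\in[0,\pi/2)$.

*Assumption* 1 There are angles $\sigma_*\in(\bar\sigma,\pi/2)$, $\vartheta\in[0,\pi/4]$, and $0\le\theta_\pm\le\hat\theta_\pm<\pi/2$ such that $m_*:=\cos\sigma_*-\varsigma>0$ and, for both signs and all $t$,
$$k+\varsigma\tan\bar\sigma<\frac{\sin(\sigma_*-\bar\sigma)}{\cos\bar\sigma},\tag{9}$$
$$\cos\vartheta\sin\bar\gamma+\varsigma<m_*\sin(\theta_\pm\pm a-\vartheta)+\sin\vartheta\,(\cos^2\bar\gamma-k\cos\theta_\pm),\tag{10}$$
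$$\vartheta\le\theta_\pm\pm a,\qquad \hat\theta_\pm\pm a<\frac\pi2,\qquad h_\pm:=(\cos\vartheta+\sin\vartheta\sin\bar\gamma)\sin\theta_\pm\le\sin(\hat\theta_\pm-\vartheta).\tag{11}$$

*Remark* 2 For a constant schedule, (9) can be met exactly when $\kappa r_d<1$. Conditions (10) and (11) keep the LOS and the follower away from the vertical. With $\vartheta=0$, (10) reads $\sin\bar\gamma+\varsigma<m_*\sin(\theta_\pm\pm a)$. A positive $\vartheta$ is needed to keep a fixed climb bound as $k\to1$, because then $m_*\to0$.

Let $u_h$ be the horizontal part of $u_l$, and set
$$B_\pm=\ell\cdot(\pm\cos\vartheta\,z-\sin\vartheta\,u_h).$$

THEOREM 1 *Under Assumption 1, the pairs that satisfy the speed and climb bounds in (2), $\sigma_l\le\sigma_*$, and $B_\pm\le h_\pm$ form a trap $\mathcal K$ for (8). It contains every such leader velocity and LOS with $\sigma_l\le\sigma_*$ and $-\theta_-\le\gamma_L\le\theta_+$. At ideal states, $-\hat\theta_-\le\gamma_L\le\hat\theta_+$ and $V_d\ge m_*V_l$.*

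*Proof:* We treat $B_+$. Reflection in the horizontal plane gives the statements for $B_-$.

*Shape of the set.* If $\sigma_l\le\sigma_*$, then $-\sin\gamma_L\sin\gamma_l\le\ell\cdot u_h\le\cos\gamma_L$. Therefore
$$\sin(\gamma_L-\vartheta)\le B_+\le(\cos\vartheta+\sin\vartheta\sin\gamma_l)\sin\gamma_L.$$
The factor in parentheses is positive because $\vartheta\le\pi/4$. Together with (11), this gives three implications:
$$B_+\le h_+\Rightarrow\gamma_L\le\hat\theta_+,\qquad \gamma_L\le\theta_+\Rightarrow B_+\le h_+,\qquad B_+=h_+\Rightarrow\gamma_L\ge\theta_+.$$
In particular, $|\gamma_L|$ and $|\gamma_d|$ are less than $\pi/2$ on $\mathcal K$. For every value of $\gamma_L$,
$$\ell\cdot u_d=\cos a-(1-\cos b)\cos\gamma_L\cos(\gamma_L+a)\ge2\cos^2\tfrac a2\cos^2\tfrac b2-1\ge\cos\bar\sigma,\tag{12}$$
because $\cos\gamma_L\cos(\gamma_L+a)\le\cos^2(a/2)$.

At an ideal state, put $j=\dot\varrho/V_l$, $m=V_d/V_l$, and $D=(r/V_l)\,d/dt$. Then
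$$m=\frac{\cos\sigma_l-j}{\ell\cdot u_d}\ge m_*,\qquad D\ell=u_l-mu_d-j\ell=P(u_l-mu_d),\qquad |Du_l|\le k.$$
This proves property 1 of Definition 3 and the stated bounds.

*The cone.* By (12), $m|Pu_d|\le(\cos\sigma_l+\varsigma)\tan\bar\sigma$. Since $Du_l\perp u_l$, we also have $|\ell\cdot Du_l|\le k\sin\sigma_l$. Hence
$$D\cos\sigma_l\ge\sin\sigma_l\,\big[\sin\sigma_l-(\cos\sigma_l+\varsigma)\tan\bar\sigma-k\big].$$
At $\sigma_l=\sigma_*$, this is positive by (9).

*The elevation barrier.* The vector $Du_h$ is horizontal and has norm at most $k$. Also $u_d\cdot u_h\le\cos\gamma_d$ and $|B_+|\le1$. Thus
$$\begin{aligned}
DB_+&=\cos\vartheta\sin\gamma_l-\sin\vartheta\cos^2\gamma_l-m(\cos\vartheta\sin\gamma_d-\sin\vartheta\,u_d\cdot u_h)-jB_+-\sin\vartheta\,\ell\cdot Du_h\\
&\le\cos\vartheta\sin\bar\gamma+\varsigma-m\sin(\gamma_d-\vartheta)-\sin\vartheta\,(\cos^2\bar\gamma-k\cos\gamma_L).
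\end{aligned}$$
On $B_+=h_+$ we have $\gamma_L\ge\theta_+\ge0$ and $0\le\theta_++a-\vartheta\le\gamma_d-\vartheta<\pi/2$. Condition (10) therefore gives $DB_+<0$. Lemma 2 completes the proof. ∎

### B. Design of the Throttle and Surface Controller

Consider any guidance law with a trap. Let $\mathcal Y$ and $\mathcal R$ be the sets of values of $y_d$ and $\dot y_d$ at ideal states. Here $\dot y_d$ is computed from (1) for all accelerations allowed by (2). With azimuth taken modulo $2\pi$, both sets are compact. They depend only on the kinematics and not on any gain.

*Assumption* 2 (Trim envelope) There are a compact neighborhood $\mathcal Y_1$ of $\mathcal Y$ within the domain of (3), a compact convex set $\mathcal N\subset\mathbb R^3$ with $0$ in its interior, and a compact set $\mathcal D$. A known smooth map $\Theta(y,\nu)\in\mathcal Q$, independent of $\chi_f$, is defined near $\mathcal Y_1\times\mathcal N$. With $H(y,\nu)=F(y,\Theta(y,\nu))$, these satisfy
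$$H(y,\nu)+d_0(t)-\nu\in\mathcal D\ \text{ on }\mathcal Y_1\times\mathcal N,\qquad \mathcal R-\mathcal D\subset\operatorname{int}\mathcal N.\tag{13}$$

*Remark* 3 The map $\Theta$ returns an attitude and a propeller speed that approximately produce the rate $\dot y=\nu$. It plays the role of the inversions (34d) and (57) in [1]. Condition (13) requires the demanded rates, corrected for model error, to lie where this inversion is available.

The proposed controller is
$$\begin{gathered}
\nu=\frac{y_d-y}{\varepsilon},\qquad s=(s_x,s_\Omega)=q-\Theta(y,\nu),\qquad \omega_d=-\frac{K_1}{\varepsilon}G_1^{-1}s_x,\\
\delta=-\frac{K_2}{\varepsilon}N(\omega-\omega_d),\qquad \delta_t=-\frac{K_1}{\varepsilon}s_\Omega.
\end{gathered}\tag{14}$$
The next assumption is used only for the bounded-input conclusion.

*Assumption* 3 (Smoothness and monotonicity) The signal $v_l$ has three bounded derivatives, $d_0$ has two, and $d_1,d_3$ have one. The matrix $J=\partial_\nu H$ has positive definite symmetric part on $\mathcal Y_1\times\mathcal N$.

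An exact trim map has $J=I$. The derivative bounds need not be known.

THEOREM 2 *Let a guidance law have a trap $\mathcal K$, and let Assumption 2 hold. Suppose that initially $r=\varrho$, $(\ell,v_l)\in\mathcal K$, and $y=y_d$, and that $(q,\omega)$ lies in a given compact subset of $\mathcal Q\times\mathbb R^3$. Take $K_1$ sufficiently large, then $K_2$ sufficiently large, and $\varepsilon_0$ sufficiently small. For every admissible leader, the closed loop (1), (3), (14) has the following properties.*

*(a) The solution exists for all $t\ge0$, $(\ell,v_l)$ stays in $\mathcal K$, and $q$ stays in a compact subset of $\mathcal Q$. Moreover,*
$$|r-\varrho|+|y-y_d|\le C\varepsilon,\qquad |\omega|+|\delta_t|\le C_1/\varepsilon,\qquad |\delta|\le C_1K_2/\varepsilon^2.\tag{15}$$

*(b) Under Assumption 3, $\omega$, $\delta$, and $\delta_t$ are bounded uniformly in $t\ge0$ and $\varepsilon_\infty\in[0,\varepsilon_0]$.*

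*(c) For (8), with a matched schedule and the trap of Theorem 1, all $t\ge0$ satisfy*
$$\sigma_l\le\sigma_*<\pi/2,\qquad V_f\ge m_*V_l-C\varepsilon>0,\qquad |e_\gamma|<\bar e_\gamma,\qquad |e_\chi|<\bar e_\chi.$$
*For $t\ge T$, $|e_r|+|e_\gamma|+|e_\chi|\le C\varepsilon(t)$. In particular, $\varepsilon_\infty=0$ gives convergence to zero at the rate $\lambda$.*

*Proof:* Put $\tilde\omega=\omega-\omega_d$, $\zeta=\varepsilon\tilde\omega$, $\Lambda=\operatorname{diag}(1,1,1,g_3)$, and
$$E=H(y,\nu)+d_0-\dot y_d,\qquad R=F(y,q)-H(y,\nu).$$

*Step 1: Error equations.* Choose a compact box $\mathcal Q_0\subset\mathcal Q$ containing the initial values of $q$ and $\Theta(\mathcal Y_1\times\mathcal N)$. Choose a compact box $\mathcal Q_1\subset\mathcal Q$ containing $\mathcal Q_0$ in its interior. Since $\zeta=\varepsilon\omega+K_1G_1^{-1}s_x$, there is $Z=O_1(1)$ with $|\zeta(0)|\le Z-1$. Decrease $\eta$ so that $Y$ is smooth on the compact set where $|r-\varrho|\le\eta/K_0$ and $(\ell,v_l)\in\mathcal K$.

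Let $[0,t_1)$ be the maximal interval on which the solution exists and
$$|w|\le\eta,\qquad y\in\mathcal Y_1,\qquad \nu\in\mathcal N,\qquad q\in\mathcal Q_1,\qquad |\zeta|\le Z.\tag{16}$$
These conditions hold strictly at $t=0$. On this interval $(\ell,v_l)\in\mathcal K$ and $y-y_d=-\varepsilon\nu=O(\varepsilon)$, so $w=O(\varepsilon)$. Since $K_0>\lambda$, (7) gives $r-\varrho=O(\varepsilon)$. Consequently,
$$\operatorname{dist}(y,\mathcal Y)+\operatorname{dist}(\dot y_d,\mathcal R)=O(\varepsilon).\tag{17}$$
Also $E$, $s$, and $\dot y$ are $O(1)$, and $R=O(|s|)$. Substituting (14) into (3) gives
$$\nu'=-E-R-\dot\varepsilon\nu,\qquad q'=-K_1\Lambda s+O(|\zeta|+\varepsilon).\tag{18}$$
Since $\Theta'=O(|\nu'|+\varepsilon)$, it follows that
$$s'=-K_1\Lambda s+O(|E|+|s|+|\zeta|+\varepsilon).\tag{19}$$
Next,
$$\zeta'=-K_2G_2N\zeta+\varepsilon^2(f_2+d_2)+\dot\varepsilon\,\varepsilon\omega+K_1(G_1^{-1}s_x)'.$$
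Here $\varepsilon\omega=O_1(|s|+|\zeta|)=O_1(1)$ and $x'=O_1(1)$. The growth bound on $f_2$ and (19) yield
$$\zeta'=-K_2G_2N\zeta+O_1(|E|+|s|+|\zeta|+\varepsilon).\tag{20}$$

*Step 2: The envelope is never left.* From (20), and then from (19),
$$|\zeta|\le|\zeta(0)|e^{-cK_2\tau}+\frac{C_1}{K_2},\qquad |s|\le Ce^{-cK_1\tau}+\frac C{K_1}+\frac{C_1}{K_2}.$$
Apply variation of constants to each component of $q$ in (18). Up to an error $C_1/K_2+C\varepsilon_0$, that component is a convex combination of its initial value and past values of the same component of $\Theta$. Hence
$$\operatorname{dist}(q,\mathcal Q_0)\le C_1/K_2+C\varepsilon_0.$$

Let $\mathcal N_0$ be the convex hull of $\{0\}\cup(\mathcal R-\mathcal D)$. It is a compact subset of $\operatorname{int}\mathcal N$. By (13), (17), and (18),
$$\nu'=-\nu+\nu_0+O(|s|+\varepsilon),\qquad \nu_0(t)\in\mathcal N_0.$$
Since $\nu(0)=0$, variation of constants gives
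$$\operatorname{dist}(\nu,\mathcal N_0)\le C/K_1+C_1/K_2+C\varepsilon_0.$$

With the parameters chosen in the stated order, all conditions in (16) hold with a uniform margin. On bounded time intervals the state remains in a compact subset of the domain of the closed loop. Hence $t_1=\infty$. The bounds (15) follow from Step 1 and (14), which proves (a). Part (c) follows from (a), Theorem 1, and the strict inequalities in Definition 2.

*Step 3: Bounded body rates and throttle.* Now impose Assumption 3. Since $\dot y$ is bounded, so is $\ddot y_d$. By (18),
$$E'=J\nu'+O_*(\varepsilon)=-JE+O(|s|)+O_*(\varepsilon).$$
Together with (19) and (20), this is the system of Lemma 1 for $(E,s,\zeta)$. All three are therefore $O_*(\varepsilon)$. By (14), (18), and (19), the signals $\dot\nu,\dot s,\dot q,\omega,\tilde\omega,\delta_t$ are $O_*(1)$. It follows that $\ddot y$ and $\dddot y_d$ are $O_*(1)$ as well.

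*Step 4: Bounded surface deflections.* Put $f=(f_1+d_1,f_3+d_3)$ and
$$S=\dot s-(G_1\tilde\omega,0)=-K_1\Lambda s/\varepsilon+f-\dot\Theta.$$
Thus $\dot s=O(|S|+|\tilde\omega|)$. Differentiating $R=F(y,\Theta+s)-F(y,\Theta)$ and using $s=O_*(\varepsilon)$ gives
$$\dot R=\partial_qF(y,q)\,\dot s+O_*(\varepsilon).$$
Differentiating the first equation of (18) now yields
$$\varepsilon\ddot\nu=-\dot E+O(|S|+|\tilde\omega|)+O_*(\varepsilon).$$
By Step 3, we have $\dot f=O_*(1)$ and $f_2=O_*(1)$, together with
$$\ddot E=J\ddot\nu+O_*(1),\qquad \ddot\Theta=\partial_\nu\Theta\,\ddot\nu+O_*(1),\qquad \varepsilon\dot\omega_d=-K_1G_1^{-1}\dot s_x+O_*(\varepsilon).$$
Consequently,
$$\begin{aligned}
(\dot E)'&=-J\dot E+O(|S|+|\tilde\omega|)+O_*(\varepsilon),\\
S'&=-K_1\Lambda S+O(|\dot E|+|S|)+O_1(|\tilde\omega|)+O_*(\varepsilon),\\
\tilde\omega'&=-K_2G_2N\tilde\omega+O_1(|S|+|\tilde\omega|)+O_*(\varepsilon).
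\end{aligned}$$
The three signals are locally Lipschitz and are $O_*(1)$ by Step 3. Lemma 1 gives $\tilde\omega=O_*(\varepsilon)$, so $\delta=-K_2N\tilde\omega/\varepsilon=O_*(1)$. This proves (b). ∎

*Remark* 4 Remarks 7 and 9 of [1] describe a trade-off between final accuracy and control effort. Under Assumption 3, part (b) gives one input bound for every final accuracy, including zero. This bound depends on the gains and is not a prescribed actuator limit. With noisy measurements one should take $\varepsilon_\infty>0$, since otherwise the gain $1/\varepsilon$ is unbounded.

Some regularity of the residuals is necessary for part (b).

PROPOSITION 1 *Let $d_0=(0,\bar d(-1)^{\lfloor t\rfloor},0)$ with $\bar d>0$, and let the leader be admissible. Suppose a solution of (1), (3) keeps $(r,\gamma_L,V_f,\gamma_f,q)$ in a fixed compact subset of its open domain and satisfies $|\omega|+|\delta_t|\le M$. Then $\limsup_{t\to\infty}|e_\gamma|\ge c/(1+M)$, with $c>0$ independent of $M$ and of the controller.*

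*Proof:* The function $\dot e_\gamma-\bar d(-1)^{\lfloor t\rfloor}$ is smooth in $(p,v_l,y,q)$. It is therefore Lipschitz in time with a constant $L=C(1+M)\ge\bar d$. For $h=\bar d/L$ and every integer $n\ge1$,
$$|e_\gamma(n+h)-2e_\gamma(n)+e_\gamma(n-h)|\ge2\bar dh-Lh^2=\bar d^2/L.$$
Thus $\limsup|e_\gamma|\ge\bar d^2/(4L)$. ∎

For constant $\varepsilon$, (15) gives errors $O(\varepsilon)$ with $M=O_1(1/\varepsilon)$. This order is therefore optimal for residuals that are only bounded.

### C. The Curvature Threshold

We say that the follower *starts in formation* if $e_r=e_\gamma=e_\chi=0$ and $v_f=v_l$ at $t=0$.

THEOREM 3 *Let $(a_d,b_d)$ satisfy (4), and let $|a_d|\le\bar\gamma$.*

*(a) Suppose $\bar\gamma\le10^\circ$ and $\kappa r_d<1$. Then Assumption 1 holds for the constant schedule, with a trap containing every start in formation. Under Assumption 2, controller (14) keeps such a follower behind every admissible leader, with all three errors below any prescribed tolerance for all time.*

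*(b) Suppose $\kappa r_d>1$. There are a smooth admissible leader and $\eta_0>0$ such that no continuously differentiable follower path starting in formation keeps $|e_r|,|e_\gamma|,|e_\chi|\le\eta_0$ for all time. This holds whatever the follower's dynamics and information.*

*Proof:* (a) Here $\varsigma=0$ and $k<1$, so (9) holds for $\sigma_*$ close to $\pi/2$. Choose $\vartheta=30^\circ$, $\theta_\pm=50^\circ$, and $\hat\theta_\pm=78^\circ$. Then (11) holds because $|a_d|\le10^\circ$ and $h_\pm<0.731<\sin48^\circ$. Condition (10) holds because its term in $m_*$ is nonnegative and
$$\cos30^\circ\sin10^\circ<0.151<0.163<\sin30^\circ\,(\cos^210^\circ-\cos50^\circ).$$
A start in formation has $\sigma_l\le\bar\sigma$ by (12), and $|\gamma_L|\le20^\circ$. It lies in the trap, the constant schedule is matched, and Theorem 2 applies.

(b) Put $k=\kappa r_d$. By reflection, assume $b_d\ge0$. The leader will fly at a constant speed $V\in[V_-,V_+]$, and we write $D=(r_d/V)\,d/dt$.

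*Construction of the leader.* For an angle $\psi(t)$, set
$$\ell^*=u(0,\psi),\qquad n_2=u(0,\psi+\pi/2),\qquad u^*=u(a_d,\psi+b_d).$$
Write $u^*=\cos\phi_0\,n_1+\sin\phi_0\,n_2$, where $\sin\phi_0=\cos a_d\sin b_d$, $\phi_0\in[0,\pi/2)$, and $n_1\perp n_2$ is a unit vector. The product $n_1\cdot\ell^*$ is a positive constant. Define
$$u_l=\cos\phi\,n_1+\sin\phi\,n_2,\qquad D\psi=\frac{\sin(\phi-\phi_0)}{\cos\phi_0}.$$
For $\phi\in[\phi_0,\pi/2]$ we have $0\le D\psi\le1$. Choose $\phi_1\in(\pi/2,\pi-\phi_0)$ so that $0\le D\psi\le(k+1)/2$ on $[\phi_0,\phi_1]$. Let $\phi$ increase smoothly from $\phi_0$ to $\phi_1$ with $D\phi\le(k-1)/2$, and remain constant after a time $t_1$.

The frame $(n_1,n_2)$ rotates about the vertical at the rate $D\psi$. Hence $|Du_l|\le D\phi+D\psi\le k$. Also
$$|\sin\gamma_l|=|\cos\phi\,\sin a_d|/\cos\phi_0\le|\sin a_d|.$$
The leader is therefore admissible, and $u_l(0)=u^*(0)$.

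Let $U(p)=u_d/(\ell\cdot u_d)$, with $u_d=u(\gamma_L+a_d,\chi_L+b_d)$. By (12), $U$ is smooth on the tube $|p-p^*(t)|\le r_d/2$ around $p^*=r_d\ell^*$. The identity $D\ell^*=u_l-(\cos\phi/\cos\phi_0)u^*$ shows that
$$\dot p^*=v_l-(\ell^*\cdot v_l)U(p^*).\tag{21}$$
For $t\ge t_1$, we have $\ell^*\cdot v_l=-c_0$ with $c_0>0$.

*No follower can keep up.* Suppose a follower starts in formation, so that $p(0)=p^*(0)$, and keeps all errors below a small $\eta_0$ on $[0,t_1+1]$. While $p$ remains in the tube, (12) gives $\ell\cdot u_f\ge\frac12\cos\bar\sigma$. Integrating $\dot r=\ell\cdot v_l-V_f\,\ell\cdot u_f$ then bounds $\int V_f\,dt$ and $\int|\dot p|\,dt$ independently of the follower. Moreover, $v_f=(\ell\cdot v_f)U(p)+O(\eta_0V_f)$, so
$$\dot p=v_l-(\ell\cdot v_l)U(p)+\dot e_r\,U(p)+O(\eta_0V_f).$$
Integration by parts gives $\int\dot e_r\,U(p)\,dt=O(\eta_0)$. Comparison with (21) and Gronwall's inequality yield $|p-p^*|=O(\eta_0)$.

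For small $\eta_0$, the tube is thus never left, and $\dot r\le\ell\cdot v_l\le-c_0/2$ on $[t_1,t_1+1]$. This contradicts $|e_r|\le\eta_0$ once $\eta_0<c_0/4$. ∎

*Remark* 5 The inequalities in part (a) are strict, and $\sigma_*$ may be taken arbitrarily close to $\pi/2$. The same choices therefore cover every matched schedule with $k<1$, $|a(t)|\le10^\circ$, and sufficiently small $\varsigma$, provided the follower starts behind the leader with $|\gamma_L|\le50^\circ$.

Above the threshold, the range can still be held by giving up some bearing accuracy. For pure pursuit, the required amount can be computed exactly.

THEOREM 4 *Let $a_d=b_d=0$ and $k=\kappa r_d>1$.*

*(a) If the leader flies a level circle of curvature $\kappa$, every follower path of infinite length with $r\to r_d$ satisfies $\limsup_{t\to\infty}\sigma_f\ge\arccos(1/k)$.*

*(b) Suppose $\sin\bar\gamma<\sqrt{k^2-1}/k^2$, and let $\sigma^\circ>\arccos(1/k)$. The guidance law*
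$$v_d=(\ell\cdot v_l+K_0e_r)\,\ell-(k^2-1)Pv_l,\tag{22}$$
*which uses the full leader velocity, has a trap containing every start in formation. Suppose Assumption 2 holds for this trap. From such a start, (14) with $\varepsilon_\infty=0$ gives $r\to r_d$ exponentially, with $\sigma_l<\pi/2$ and $\sigma_f<\sigma^\circ$ for all time, against every admissible leader. The inputs are bounded under Assumption 3.*

*Proof:* (a) Place the origin at the center of the circle. Then
$$\tfrac12\tfrac d{dt}|p_f|^2=V_f\,u_f\cdot(p_l-r\ell)\le V_f\,(1/\kappa-r\cos\sigma_f).$$
If the claim failed, the right side would eventually be at most $-cV_f$. This is impossible when $\int V_f\,dt=\infty$.

(b) Law (22) satisfies (6) with $\varrho\equiv r_d$. By the climb condition, there is $\theta\in(0,\pi/2)$ with
$$\sin\bar\gamma/\sqrt{1-k^{-2}}<\sin\theta<1/k.$$
Put $\sigma_1=\arctan((k^2-1)\tan\sigma_*)$. As $\sigma_*\downarrow\arcsin(1/k)$, we have $\sigma_1\to\arccos(1/k)<\pi/2-\theta$. We can therefore choose $\sigma_*\in(\arcsin(1/k),\pi/2)$ with
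$$\cos\sigma_*\sin\theta>\sin\bar\gamma,\qquad \sigma_1<\min\{\sigma^\circ,\pi/2-\theta\}.$$

Define $\mathcal K$ by $\sigma_l\le\sigma_*$ and $|\gamma_L|\le\theta$. It contains every start in formation, since $\theta>\bar\gamma$. At ideal states, $V_d\ge V_l\cos\sigma_*$ and the angle between $v_d$ and $\ell$ is at most $\sigma_1$. Hence $|\gamma_d|\le\theta+\sigma_1<\pi/2$.

With $D=(r/V_l)\,d/dt$, we have $D\ell=k^2Pu_l$, and so
$$D\cos\sigma_l\ge k\sin\sigma_l\,(k\sin\sigma_l-1),\qquad D\sin\gamma_L=k^2(\sin\gamma_l-\cos\sigma_l\sin\gamma_L).$$
These derivatives point strictly inward at $\sigma_l=\sigma_*$ and at $\gamma_L=\pm\theta$. Lemma 2 shows that $\mathcal K$ is a trap. Theorem 2 gives the conclusions, with $\sigma_f\le\sigma_1+C\varepsilon_0<\sigma^\circ$. ∎

## IV. Numerical Examples

We evaluate the conditions by direct calculation. No simulations are reported. The first two examples check Assumption 1 for the leader maneuvers of [1], with a constant schedule, $V_l=25$ m/s, and $r_d=50$ m.

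In the ascending loiter, $\bar\gamma=10^\circ$, $\kappa=3.94\times10^{-3}\ \mathrm{m}^{-1}$, and $a_d=b_d=0$. Assumption 1 holds with $\sigma_*=12^\circ$, $\vartheta=0$, and $\theta_\pm=\hat\theta_\pm=11^\circ$. The ideal follower retains at least 97% of the leader's speed. For this class of leaders, the threshold range is about 254 m. At 300 m, the optimal worst-case bearing angle in Theorem 4 is about $32.2^\circ$.

In the Lazy-8 maneuver started at $\gamma_l=10^\circ$, we have $\bar\gamma=22^\circ$ and $k<0.168$. The set-points $|a_d|=|b_d|=30^\circ$ give $\bar\sigma\approx42.2^\circ$. Assumption 1 holds with $\sigma_*=50^\circ$, $\vartheta=0$, and $\theta_\pm=\hat\theta_\pm=36^\circ\mp a_d$. The ideal follower retains at least 64% of the leader's speed.

The last example shows that Assumption 2 can be met arbitrarily close to the threshold. Take the force model of [1], with the rate and surface terms counted as residuals and no side force at zero sideslip. At $\beta=0$, the equation $F=\nu$ reads
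$$\begin{gathered}
T_f\cos\alpha-F_D=m_g(\nu_1+g\sin\gamma_f)=:X,\\
(F_L+T_f\sin\alpha)(\cos\mu,\sin\mu)=m_g(V_f\nu_2+g\cos\gamma_f,\ V_f\nu_3\cos\gamma_f),
\end{gathered}$$
where $m_g$ is the mass and $T_f,F_L,F_D$ are thrust, lift, and drag. For small $\nu$, the last vector has a positive first component. It therefore determines $\mu$ smoothly, and its length $W$ is smooth. Eliminating $T_f$ gives
$$C_L(\alpha)+\big(C_D(\alpha)+X/Q\big)\tan\alpha=W/Q,$$
where $Q$ is dynamic pressure times wing area.

The coefficients in [1] are $C_L=0.28+3.45\alpha$ and $C_D=0.03+0.30\alpha$. At $X=W=0$, there is a simple root $\alpha\approx-0.081$, at which $C_D>0$. At sufficiently high speeds, the implicit function theorem gives a smooth root with $T_f>0$. Thrust is quadratic in $\Omega$, with positive leading coefficient and negative constant term, so it determines a smooth $\Omega>0$. For a sufficiently fast leader and a box $\mathcal Q$ containing these values, an exact trim map thus exists near $\mathcal Y$ for all $\nu$ in a small ball.

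Now multiply $r_d$ by $L$ and divide $\kappa$ and $A$ by $L$. This leaves $\kappa r_d$ and $\mathcal Y$ unchanged and divides $\mathcal R$ by $L$. For large $L$ and small $d_0$, Assumption 2 holds with $J=I$. The argument applies to every $\kappa r_d<1$ in Theorem 3 and every $\kappa r_d>1$ in Theorem 4.

## V. Conclusions

We analyzed the flexible formation of [1] together with its internal LOS dynamics. For the strict-feedback design model, explicit geometric conditions and a trim-envelope condition keep the follower behind the leader and within its bearing bounds at all times. With smooth data and a monotone trim map, the errors converge exponentially with bounded inputs. For climb bounds up to 10° and elevation set-points within that bound, the curvature threshold is $\kappa r_d=1$. Above it, the optimal worst-case pure-pursuit bearing is $\arccos(1/(\kappa r_d))$ under the conditions of Theorem 4.

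The equality case $\kappa r_d=1$ is not settled here, and for steeper climbs our sufficient and necessary conditions need not coincide. The gains depend on a compact set of initial data. Prescribed actuator limits, measurement noise, and an explicit treatment of the forces produced by the control surfaces remain for future work.
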